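\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{Cor}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Qone}{\mathcal{Q}_1}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Deterministic Quantum Max-Flow Min-Cut Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max-flow min-cut theorem can fail in a network of maximally entangled pairs of unequal dimensions. Yu (arXiv:2110.00905) showed that after an entangled ancilla of dimension $n$ is attached to every edge, teleportation attains the min-cut for infinitely many $n$. We prove that for \emph{every} $n\ge D^{200\log_2 D}$, local operations and classical communication produce, with probability one, an exactly maximally entangled state whose dimension is the min-cut. Here $D$ is the least value, in the original network, of a cut with the fewest edges. The threshold thus does not depend on the size of the graph. For a fixed graph a threshold polynomial in $D$ suffices, and we show that polynomial growth can be necessary. The same protocol attains the min-cut $N$ with no ancilla, whatever the edge dimensions and the number of minimum cuts, provided that every cut using an edge outside all minimum cuts has value at least $N(\log_2 2N)^c$, where $c$ depends on the graph.
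\end{abstract}

\section{Introduction}

Ford and Fulkerson proved that cuts are the only obstruction to sending a flow through a classical network \cite{FF}. In a quantum network each edge holds a maximally entangled pair, and the value of a cut is the product of the dimensions of its edges. Cuts again determine the asymptotic rate of communication \cite{Pir}. For a single use of the network, the arithmetic of the dimensions matters as well.

Calegari, Freedman and Walker conjectured that the maximal rank of a tensor network with identical tensors equals its min-cut \cite{CFW}. Cui et al.\ gave counterexamples, both for identical and for independently chosen tensors \cite{CFSSM}. The case of identical tensors was studied further in \cite{Has,GLW}. For independent tensors, Gesmundo, Lysikov and Steffan computed the rank on the bridge graph for a wide range of dimensions \cite{GLS}. Cui, Ji, Yu and Zeng compared the rank with the one-shot capacity $\Qone$, the largest dimension of a maximally entangled state that the source and the sink can obtain by local operations and classical communication (LOCC) \cite{CJYZ}. The rank only counts the nonzero Schmidt coefficients of a state obtained with some positive probability. The capacity requires equal coefficients and certain success, and it can be strictly smaller.

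The closest earlier result is due to Yu \cite{Yu}. Let $n\cN$ be the network $\cN$ with every dimension multiplied by $n$. Yu defined a multiplicative flow that can be carried out by teleportation, and proved that it attains the min-cut of $n\cN$ when $n$ is a large multiple of a suitable integer. For these $n$, both $\Qone$ and the rank equal the min-cut. The divisibility condition cannot be removed for such flows: for every $q\ge2$ we exhibit a network on which they attain the min-cut only when $q\mid n$.

This paper removes the condition and keeps the full operational conclusion. Let $D$ be the least value in $\cN$ of a cut with the fewest edges. We prove that $\Qone(n\cN)$ equals the min-cut for every $n\ge D^{200\log_2D}$, however large the graph is (Theorem \ref{ancilla}). On a fixed graph the threshold is polynomial in $D$, and on one graph with four vertices it can exceed $\sqrt{D/8}$ (Theorem \ref{sharp}). We also treat dimensions that have no common factor. If the min-cut is $N$, and every cut using an edge outside all minimum cuts has value at least $N(\log_22N)^{c}$, then $\Qone=N$ (Theorem \ref{gap}). The constant $c$ depends on the graph, and any number of cuts may tie for the minimum.

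Our protocol runs a coherent superposition of flows with different values. For the result to be maximally entangled, the measurements at the intermediate vertices must reveal nothing about which flow is used. Some of the flows contain closed loops of entangled pairs, and Bell measurements would detect these loops. We arrange that all possible loops are disjoint, and we measure one pair on each of them in a basis unbiased to the Bell basis. Rational flows, their decomposition prime by prime, and their enlargement along edge-disjoint paths are ideas from \cite{Yu}. A protocol that branches on part of the input appears for one small network in \cite[Theorem 8]{CJYZ}. Our state preparation is the sequential generation of matrix product states \cite{SSVCW}, and unbiased maximally entangled bases are known from \cite{Sco,vDH}.

Section \ref{prelim} fixes the definitions. Section \ref{main} constructs the protocol and derives the two main theorems from it. Section \ref{operational} gives their consequences for communication and for tensor networks, and proves the lower bounds.

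\section{Preliminaries and Notation}\label{prelim}

Throughout, $G=(V,E)$ is a finite undirected graph without loops. Parallel edges are allowed. The source $s$ and the sink $t$ are distinct vertices in the same component, and the other vertices are called \emph{relays}. A \emph{path} always means a simple path directed from $s$ to $t$. Logarithms are to base $2$.

\subsection{Classical flows}

\begin{dfn}
A flow $h$ assigns a real number $h_e$ to each oriented edge, changes sign when the orientation is reversed, and has zero net outflow at each relay. Its value is the net outflow at $s$. A circulation is a flow of value zero. A cut is a partition of $V$ into two sets that separates $s$ from $t$. Its edges are those joining the two sets.
\end{dfn}

The value of a flow equals its net flow across any cut. We use the following standard facts.

\begin{thm}[\cite{FF,AMO}]\label{classical}
\leavevmode
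\begin{enumerate}
\item For capacities $c_e\ge0$, the largest value of a flow with $|h_e|\le c_e$ is the least total capacity of a cut. A flow of this value saturates every such least cut, from the side of $s$ to the side of $t$. The largest number of edge-disjoint paths is the least number of edges in a cut.
\item A flow of nonnegative value is a positive combination of paths and cycles that traverse edges only in directions where the flow is positive. For an integer flow the weights can be taken to be integers. A circulation needs at most $|E|$ cycles.
\item For every circulation $z$ there is an integer circulation $y$ with $|y_e-z_e|<1$ for all $e$.
\end{enumerate}
\end{thm}

\subsection{Quantum flows, capacity and min-cut}

A \emph{network} $\cN=(G,d,s,t)$ has an integer $d_e\ge2$ on each edge $e$. The endpoints of $e$ share the state $\ket{\Phi_{d_e}}$, where $\ket{\Phi_d}=d^{-1/2}\sum_{j=0}^{d-1}\ket{jj}$.

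\begin{dfn}
The value of a cut is the product of $d_e$ over its edges, and $QMC(\cN)$ is the least value of a cut. An edge is \emph{tight} if it belongs to some minimum cut, and \emph{slack} otherwise.
\end{dfn}

By Theorem \ref{classical}(1) with $c_e=\log d_e$, all minimum cuts containing a given tight edge place the same endpoint on the side of $s$. We always orient a tight edge away from this endpoint, and call this direction \emph{forward}. A path is \emph{admissible} if it traverses tight edges only forward. Such a path crosses each minimum cut exactly once.

\begin{dfn}
A rational flow $g$ assigns positive rationals to the oriented edges so that $\log g$ is a flow. Its value $|g|$ is the product of $g_e$ over the edges leaving $s$. For a fraction $a/b$ in lowest terms put $H(a/b)=ab$. Then $QMF(\cN)$ is the largest value of a rational flow with $H(g_e)\le d_e$ for all $e$.
\end{dfn}

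This is the quantum max-flow of \cite{Yu}: an edge with $g_e=a/b$ carries dimension $a$ in one direction and dimension $b$ in the other.

\begin{dfn}
Assign to each relay $v$ a tensor in $\bigotimes_{e\ni v}\mathbb C^{d_e}$. Contraction gives a linear map $\beta:\bigotimes_{e\ni s}\mathbb C^{d_e}\to\bigotimes_{e\ni t}\mathbb C^{d_e}$. The largest possible rank of $\beta$ is $\widetilde{QMF}(\cN)$.
\end{dfn}

\begin{dfn}
$\Qone(\cN)$ is the largest $N$ for which a finite LOCC protocol among the vertices leaves $s$ and $t$ in the state $\ket{\Phi_N}$ with probability one.
\end{dfn}

We write $n\cN=(G,nd,s,t)$.

\begin{thm}[\cite{CFSSM,CJYZ,Yu}]\label{known}
Every network satisfies
\[
\Qone(\cN)\le\widetilde{QMF}(\cN)\le QMC(\cN).
\]
For infinitely many $n$ it satisfies $QMF(n\cN)=\Qone(n\cN)=QMC(n\cN)$.
\end{thm}

Let $k$ be the least number of edges in a cut, and let $D$ be the least value in $\cN$ of a cut with $k$ edges. Then $1\le k\le\log D$. A cut with more than $k$ edges has value at least $2n^{k+1}$ in $n\cN$. Hence, for $n\ge D$, the minimum cuts of $n\cN$ are exactly the cuts with $k$ edges and value $D$ in $\cN$. In this range $QMC(n\cN)=n^kD$, and the tight edges of $n\cN$ do not depend on $n$.

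\section{Deterministic quantum maximum flow minimum cut theorem}\label{main}

We begin with entanglement swapping in a prime dimension $p$. Let $X\ket j=\ket{j+1}$ and $Z\ket j=e^{2\pi ij/p}\ket j$, with indices modulo $p$, and let $\ket+=p^{-1/2}\sum_j\ket j$. For a unitary $U$ on $\mathbb C^p$ put
\[
\bra{B_U}=p^{-1/2}\sum_{j,l}U_{lj}\bra j\bra l .
\]
As $W$ runs over the $p^2$ Weyl operators $X^aZ^b$, the $B_W$ form the Bell basis. For any fixed unitary $F$, the $B_{WF}$ also form an orthonormal basis.

\begin{lem}\label{swap}
Arrange copies of $\ket{\Phi_p}$ in a row or in a ring. For $j=1,\dots,m$, apply $\bra{B_{U_j}}$ to the second half of copy $j$ and the first half of the next copy.
\begin{enumerate}
\item A row of $m+1$ copies becomes $p^{-m}(I\otimes U_m\cdots U_1)\ket{\Phi_p}$.
\item There is a unitary $F_p$ with the following property. If one $U_j$ is a Weyl operator times $F_p$ and the others are Weyl operators, then a ring of $m$ copies becomes a scalar of modulus $p^{-m}$.
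\item For every Weyl operator $W$, the scalar $\bra{B_W}(\ket0\ket+)$ has modulus $p^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Items 1 and 3 follow by expanding the definitions. In the same way a ring gives $p^{-m}\tr(U_m\cdots U_1)$. A product of Weyl operators is a Weyl operator up to a phase. So it suffices to find $F_p$ with $|\tr(WF_p)|=1$ for every Weyl operator $W$.

For odd $p$ take $F_p\ket j=\ket{-j}$. The matrix $X^aZ^bF_p$ has exactly one nonzero diagonal entry, at the solution of $2j=a$, and this entry has modulus one. For $p=2$ take $F_2=\frac12(I+iX+iY+iZ)$, where $Y$ is the third Pauli matrix.
\end{proof}

The next lemma contains the protocol. Sending dimension $m$ backward along a path divides the value of a flow by $m$. On a slack edge this costs a factor $m$. On a tight edge the backward part cancels against the forward part, which saves a factor $m$. The lemma says that several choices of $m$ can be used in superposition, and that their values and costs then add.

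\begin{lem}\label{protocol}
Let $g$ be a rational flow in $\cN$, and let $P_1,\dots,P_\kappa$ be admissible paths, not necessarily disjoint. For each $i$ let $M_i$ be a positive integer, and let $(m_{i,x})_{x\in L_i}$ be a nonempty finite list of divisors of $M_i$, with repetitions allowed. Put
\[
\theta_i=\sum_{x\in L_i}\frac1{m_{i,x}},\qquad \sigma_i=\sum_{x\in L_i}m_{i,x}.
\]
Suppose that
\begin{enumerate}
\item[(a)] on each tight edge, $g_e$ is an integer multiple of $\prod_{i:e\in P_i}M_i$, and $g_e\prod_{i:e\in P_i}\theta_i=d_e$;
\item[(b)] on each slack edge, $H(g_e)\prod_{i:e\in P_i}\sigma_i\le d_e$.
\end{enumerate}
Then $\Qone(\cN)=QMC(\cN)$.
\end{lem}

\begin{proof}
Let $N=QMC(\cN)$. Multiplying the equations in (a) over a minimum cut gives $N=|g|\prod_i\theta_i$. For a tuple of labels $\bx=(x_i)\in\prod_iL_i$ define
\begin{equation}\label{weights}
\mu(\bx)=\prod_i\frac1{\theta_im_{i,x_i}},\qquad
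N_\bx=\frac{|g|}{\prod_im_{i,x_i}}=N\mu(\bx).
\end{equation}
Thus $\mu$ is a probability distribution. Below, prime factors are counted with multiplicity.

\medskip\noindent\emph{Step 1: the registers.}
A \emph{strand} of dimension $p$ on an oriented edge consists of two registers $\mathbb C^p$: an \emph{out-port} held by the tail and an \emph{in-port} held by the head.

For each edge write $g_e=a/b$ in lowest terms. Place on it a \emph{main strand} of dimension $p$ in the direction of $e$ for each prime factor $p$ of $a$, and one in the opposite direction for each prime factor $p$ of $b$. For each $i$ and each prime factor $p$ of $M_i$, add a \emph{return line}. This consists of one strand of dimension $p$ on each edge of $P_i$, directed against $P_i$. By (a), we can assign to each return strand on a tight edge its own main strand of the same dimension on that edge. We call this main strand its \emph{twin}.

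At each relay we group the ports into \emph{pairs}, each consisting of an in-port and an out-port of equal dimension. Main ports are paired with main ports, which is possible by the conservation of $g$ and unique factorization. The two ports of a return line at the relay are paired with each other. The pairs do not depend on $\bx$.

\medskip\noindent\emph{Step 2: the state.}
For each label $x\in L_i$, choose a set of return lines of $P_i$ whose dimensions multiply to $m_{i,x}$, and call them \emph{active} for $x$. A \emph{link} is a state $\ket{\Phi_p}$ on an out-port and an in-port. Given $\bx$, define a state $\ket{\Gamma_\bx}$ of all the ports as follows.
\begin{itemize}
\item A strand of an inactive return line has $\ket0$ in its in-port and $\ket+$ in its out-port.
\item An active return strand on a tight edge and its twin together have one in-port and one out-port at each endpoint. The two ports at the same endpoint form a link.
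\item The two ports of any other strand form a link.
\end{itemize}
We claim that LOCC can prepare, with certainty, the state
\[
\ket\Psi=\sum_\bx\sqrt{\mu(\bx)}\,\ket\bx_s\ket\bx_t\ket{\Gamma_\bx}.
\]
This state is the tensor product of the links on the main strands that are not twins and of the states
\[
\ket{\Psi_i}=\sum_{x\in L_i}(\theta_im_{i,x})^{-1/2}\,\ket x_s\ket x_t\bigotimes_{e\in P_i}\ket{\gamma_{i,e,x}}.
\]
Here $\gamma_{i,e,x}$ is the state of the return strands of $P_i$ on $e$, together with their twins if $e$ is tight. Its Schmidt rank between the endpoints of $e$ is $m_{i,x}$ if $e$ is slack, and $M_i/m_{i,x}$ if $e$ is tight.

To prepare $\Psi_i$, the source creates $\sum_x(\theta_im_{i,x})^{-1/2}\ket x\ket x$ and keeps the first copy of the label. The second copy travels along $P_i$. The vertex that holds it applies the isometry $\ket x\mapsto\ket x\ket{\gamma_{i,e,x}}$ for the next edge $e$. It then teleports the label together with the far half of $\gamma_{i,e,x}$. The teleported system lies in the fixed subspace $\bigoplus_x\ket x\otimes S_x$, where $S_x$ is the support of that half. This subspace has dimension $\sigma_i$ if $e$ is slack, and $M_i\theta_i$ if $e$ is tight.

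In total, a slack edge must supply maximally entangled states whose dimensions multiply to $H(g_e)\prod_{i:e\in P_i}\sigma_i\le d_e$. For a tight edge the product is
\[
\frac{g_e}{\prod_{i:e\in P_i}M_i}\prod_{i:e\in P_i}M_i\theta_i=d_e .
\]
By local preparation and teleportation, $\ket{\Phi_{d_e}}$ yields any pure state of Schmidt rank at most $d_e$. This proves the claim.

\medskip\noindent\emph{Step 3: chains and loops.}
Fix $\bx$ and disregard the inactive return lines. Direct each link from its out-port to its in-port, and each pair from its in-port to its out-port. Every port lies in one link, and every port at a relay also lies in one pair. So the links and pairs form disjoint directed loops and directed chains, and the chains begin and end in $\{s,t\}$.

Every link between the two sides of a minimum cut is a main strand directed forward. Hence no loop crosses this cut, and no chain goes from $t$ to $s$. A chain crosses the cut once if it goes from $s$ to $t$, and never otherwise. Each $P_i$ crosses the cut once, so the dimensions of the crossing links multiply to $N_\bx$. Therefore the dimensions of the chains from $s$ to $t$ multiply to $N_\bx$.

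Now consider the configuration of links in which \emph{all} return lines are active, and let $\mathcal L$ be its set of loops. A link for $\bx$ that is missing from this configuration is the twin of an inactive strand. Such a link crosses a minimum cut, so it lies on no loop. It follows that every loop for every $\bx$ belongs to $\mathcal L$.

The loops in $\mathcal L$ are disjoint. Since the $P_i$ are simple paths, each of these loops contains a main port, and hence a pair of main ports. \emph{Mark} one such pair on each loop of $\mathcal L$. Then, for every $\bx$, each loop contains exactly one marked pair.

\medskip\noindent\emph{Step 4: the measurement.}
The relays measure each unmarked pair in the basis $\{B_W\}$ and each marked pair in the basis $\{B_{WF_p}\}$, with the in-port as the first factor. They send the outcomes to $s$ and $t$. Let $\Delta$ be the product of $p$ over all pairs, and fix a joint outcome $\omega$.

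Apply Lemma \ref{swap}(1) to the chains, Lemma \ref{swap}(2) to the loops, and Lemma \ref{swap}(3) to the pairs on inactive lines. In each case a pair contributes a factor $1/p$ to the norm. Hence the outcome $\omega$ maps $\ket{\Gamma_\bx}$ to $\Delta^{-1}\ket{\phi_{\bx,\omega}}$, where $\phi_{\bx,\omega}$ is a unit vector on the ports of $s$ and $t$. This vector is a product of local states and of one maximally entangled state for each chain from $s$ to $t$. By Step 3 it has $N_\bx$ nonzero Schmidt coefficients, all equal.

The factor $\Delta^{-1}$ does not depend on $\bx$. So the normalized state after the measurement is
\[
\sum_\bx\sqrt{\mu(\bx)}\,\ket\bx_s\ket\bx_t\ket{\phi_{\bx,\omega}} .
\]
Its terms have orthogonal supports at $s$ and at $t$. By \eqref{weights}, all its nonzero Schmidt coefficients equal $\sqrt{\mu(\bx)/N_\bx}=N^{-1/2}$. The source and the sink know $\omega$, so they can convert this state locally into $\ket{\Phi_N}$. The reverse inequality $\Qone(\cN)\le N$ is in Theorem \ref{known}.
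\end{proof}

To apply Lemma \ref{protocol}, we must match the dimensions of all tight edges at once. The following lemma is a variant of the rational flow lemma of \cite{Yu}. It ignores the dimensions of the slack edges.

\begin{lem}\label{paths}
Every network $\cN$ has distinct admissible paths $P_1,\dots,P_\kappa$ and positive integers $r_1,\dots,r_\kappa$ such that $\prod_ir_i=QMC(\cN)$ and $\prod_{i:e\in P_i}r_i=d_e$ for each tight edge $e$.
\end{lem}

\begin{proof}
Theorem \ref{classical}(1) gives a flow $h$ with $h_e=\log d_e$ on all tight edges. Choose a maximal spanning forest of the graph on $V$ formed by the slack edges. By subtracting multiples of fundamental cycles, we make $h$ vanish on the slack edges outside the forest.

No tree of the forest contains both $s$ and $t$. So each forest edge $e$ cuts off from its tree a set that consists of relays. Conservation on this set expresses $h_e$ as a sum of terms $\pm\log d_{e'}$ with $e'$ tight. Thus $g=2^h$ is a rational flow.

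For a prime $p$, the valuations $v_p(g_e)$ form an integer flow of value $v_p(QMC(\cN))$, which is nonnegative on tight edges. Decompose it into unit paths and unit cycles by Theorem \ref{classical}(2). The paths are admissible. The cycles avoid the tight edges, because a cycle that crosses a minimum cut forward must also cross it backward. Hence exactly $v_p(d_e)$ of the paths contain a given tight edge $e$. Give each unit path the weight $p$. Do this for all primes, and merge equal paths by multiplying their weights.
\end{proof}

For the networks $n\cN$ we need a rational flow that leaves a little room on the slack edges, and whose denominators do not grow with the graph.

\begin{lem}\label{round}
Let $P_1,\dots,P_k$ be edge-disjoint paths in $\cN$, and put $\eta=1/(2kD)$. There are an integer $M\ge D$ and a rational flow $g$ such that
\begin{enumerate}
\item $g_e=Md_e$ on the tight edges of $D\cN$;
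\item on the other edges of the paths, oriented along the paths, $g_e$ is an integer and $g_e\le2^{-\eta}Md_e$;
\item $H(g_e)\le M$ on the edges outside the paths.
\end{enumerate}
We can arrange that $M\le D^{56\log D}$. Alternatively, we can arrange that $M\le D^{O(|E|^2)}$.
\end{lem}

\begin{proof}
In this proof, tight and slack refer to $D\cN$, whose min-cut is $N_0=D^{k+1}$. Each minimum cut has $k$ edges. So the paths $P_i$ are admissible, and each tight edge lies on exactly one of them.

Put $c_e=\log(Dd_e)$ on tight edges and $c_e=\log(Dd_e)-2\eta$ on slack edges. A minimum cut of $D\cN$ has total capacity $\log N_0$. Any other cut with $k$ edges has total capacity at least
\[
k\log D+\log(D+1)-2k\eta\ge\log N_0,
\]
because $\log(1+1/D)\ge1/D$. A cut with more than $k$ edges also has total capacity at least $\log N_0$, because $c_e\ge\log D$ for all $e$. Hence there is a flow $h$ of value $\log N_0$ with $|h_e|\le c_e$. After removing its cycles we also have $|h_e|\le\log N_0$. Necessarily $h_e=\log(Dd_e)$ on tight edges.

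Apply Lemma \ref{paths} to $D\cN$, and send each integer that it provides along the corresponding path. This gives a rational flow $g^0$ with $g^0_e=Dd_e$ on tight edges, all of whose numerators and denominators divide $N_0$. Then $z=h-\log g^0$ is a circulation that vanishes on tight edges, and $|z_e|\le2\log N_0$.

We round $z$ one scale at a time. Let $\rho_j=1+2^{-j}$ and $\ell=\lceil\log(4kD)\rceil$, and start with $z^0=z$. For $j=0,\dots,\ell$, use Theorem \ref{classical}(3) to choose an integer circulation $y^j$ with $|y^j_e-z^j_e/\log\rho_j|<1$, and put $z^{j+1}=z^j-y^j\log\rho_j$. All these circulations vanish on tight edges. Since
\[
|z^{j+1}_e|<\log\rho_j<2\log\rho_{j+1},
\]
we have $|y^j_e|\le2$ for $j\ge1$. Also $|y^0_e|\le\lceil2\log N_0\rceil$ and $|z^{\ell+1}_e|<2^{1-\ell}\le\eta$. So the rational flow $g'_e=g^0_e\prod_{j=0}^{\ell}\rho_j^{\,y^j_e}$ satisfies
\begin{equation}\label{approx}
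g'_e=Dd_e\ \text{ on tight edges},\qquad |\log g'_e-h_e|\le\eta\ \text{ on all edges}.
\end{equation}
Its numerators and denominators divide
\[
R=N_0\,2^{\lceil2\log N_0\rceil}\prod_{j=1}^\ell\bigl(2^j(2^j+1)\bigr)^2 .
\]

Let $M=DR$, and obtain $g$ by multiplying $g'$ by $R$ along each of $P_1,\dots,P_k$. Item 1 is immediate. Item 2 holds because $g'_e\le2^{c_e+\eta}=2^{-\eta}Dd_e$ on slack edges. Item 3 holds because the numerator and the denominator of $g'_e$ are coprime divisors of $R$. For the size, write $\delta=\log D$. From $1\le k\le\delta$ we get $\log N_0\le2\delta^2$ and $\ell\le4\delta$, and therefore
\[
\log M\le\delta+2\delta^2+(4\delta^2+1)+(2\ell^2+4\ell)\le56\delta^2 .
\]

For the alternative bound we round differently. Write $z$ as a combination of at most $|E|$ cycles of slack edges, with weights $0<w\le2\log N_0$. Let $T=4k|E|D$. Obtain $g'$ from $g^0$ by multiplying along each cycle by $\lceil2^wT\rceil/T$. The logarithm of this number differs from $w$ by at most $2/T=\eta/|E|$, so \eqref{approx} holds again. Now take
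\[
R=N_0\prod_{\text{cycles}}T\lceil2^wT\rceil\le N_0(TN_0)^{2|E|},
\]
and define $M$ and $g$ as before. Since $k\le|E|$ and $D\ge2$, we get $M\le D^{O(|E|^2)}$.
\end{proof}

Lemmas \ref{protocol} and \ref{round} give our first main theorem.

\begin{thm}\label{ancilla}
There is an absolute constant $C$ such that for every network $\cN$ and every integer $n\ge\min\{D^{200\log D},\,D^{C|E|^2}\}$,
\[
\Qone(n\cN)=QMC(n\cN)=n^kD .
\]
\end{thm}

\begin{proof}
Take $k$ edge-disjoint paths, and take $M$ and $g$ from Lemma \ref{round}. Since $4kD\le D^4$, it suffices to treat $n\ge4kDM^3=2M^3/\eta$. For such $n$ the networks $n\cN$ and $D\cN$ have the same minimum cuts.

Write $n=n_1M+n_2$ with $0\le n_2<M$. For each path let $M_i=M$, and use the list consisting of $n_1$ copies of $1$ and $n_2$ copies of $M$. Then
\[
\theta_i=\frac nM,\qquad\sigma_i=n_1+n_2M\le\frac nM+M^2 .
\]
We check the hypotheses of Lemma \ref{protocol} for $n\cN$. A tight edge lies on exactly one path. On it $g_e=Md_e$ is a multiple of $M$, and $g_e\theta_i=nd_e$. On a slack edge of a path,
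\[
H(g_e)\,\sigma_i\le2^{-\eta}d_e(n+M^3)\le2^{-\eta}\Bigl(1+\frac\eta2\Bigr)nd_e\le nd_e .
\]
On every other edge, $H(g_e)\le M\le nd_e$.
\end{proof}

The ancillas in Theorem \ref{ancilla} give all dimensions a large common factor. Our second theorem needs no such factor, but asks for more room on the slack edges.

\begin{thm}\label{gap}
For every $(G,s,t)$ there is a constant $c$ with the following property. Let $\cN$ be any network on this graph, and let $N=QMC(\cN)$. If every cut that contains a slack edge has value at least $N(\log2N)^c$, then $\Qone(\cN)=N$.
\end{thm}

\begin{proof}
Put $\Lambda=\log2N\ge2$ and $K=\Lambda^{c/|E|}$, where $c>0$ is chosen at the end. Delete the slack edges with $d_e<K$. This divides the value of any cut by less than $\Lambda^c$, and it does not affect cuts without slack edges. So the minimum cuts are unchanged, and it suffices to treat the smaller network.

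If we also divide the dimensions of the remaining slack edges by $K$, every cut still has value at least $N$, since each original edge has lost a factor of at most $K$. By Theorem \ref{classical}(1) there is a flow $h$ with $h_e=\log d_e$ on tight edges and $|h_e|\le\log(d_e/K)$ on slack edges. Orient the slack edges so that $h_e\ge0$. Let $P_i$ and $r_i$, for $1\le i\le\kappa$, be given by Lemma \ref{paths} for the smaller network.

We approximate the $r_i$ by integers $M_i$ that have only small prime power factors and still extend to a flow. Consider the pairs $(\xi,f)$ in which $\xi\in\mathbb R_{\ge0}^\kappa$, the flow $f$ is nonnegative in the chosen orientation, and
\[
f_e=\sum_{i:e\in P_i}\xi_i\qquad\text{on each tight edge } e.
\]
These pairs form a rational polyhedral cone, which is generated by finitely many nonnegative integer vectors $(\xi^j,f^j)$. The cone is determined by a subgraph of $G$, an orientation, a set of tight edges and a set of paths. There are finitely many such data. So we may assume that $\sum_{i,j}\xi_i^j\le B$ for a constant $B$ that depends only on $(G,s,t)$.

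The pair $((\log r_i)_i,h)$ lies in the cone. Write it as a combination of the generators with coefficients $\lambda_j\ge0$, and drop the terms with $\xi^j=0$. Then
\[
\log r_i=\sum_j\lambda_j\xi^j_i,\qquad h_e\ge\sum_j\lambda_jf^j_e,\qquad 2^{\lambda_j}\le N .
\]
Let $Y_j$ be the largest product of an initial segment of the primes, possibly empty, that is at most $\max\{1,2^{\lambda_j}/\Lambda\}$. It has at most $\Lambda-1$ prime factors. The $m$-th prime is at most $m^2$ for $m\ge2$, so these factors and the next prime are at most $\Lambda^2$. Therefore $1\le2^{\lambda_j}/Y_j\le\Lambda^3$, and $2^{\lambda_j}/Y_j\ge\Lambda$ whenever $Y_j>1$. Define
\[
M_i=\prod_jY_j^{\xi^j_i},\qquad g_e=\prod_jY_j^{f^j_e}.
\]
Then $g$ is a rational flow. On tight edges $g_e=\prod_{i:e\in P_i}M_i$, and on slack edges $H(g_e)=g_e\le d_e/K$. Moreover $r_i/M_i\le\Lambda^{3B}$, and $r_i\ge\Lambda M_i$ whenever $M_i>1$.

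Fix $i$, and let $q$ run over the maximal prime powers dividing $M_i$. There are fewer than $\Lambda$ of them, and each is at most $\Lambda^{2B}$. By the Chinese remainder theorem there are integers $0\le a_q<q$ with $r_i\equiv\sum_qa_qM_i/q\pmod{M_i}$. The sum is empty if $M_i=1$, and is less than $\Lambda M_i\le r_i$ otherwise. Hence
\[
\frac{r_i}{M_i}=a_1+\sum_q\frac{a_q}q
\]
for an integer $0\le a_1\le\Lambda^{3B}$. For $P_i$ use the list with $a_1$ copies of $1$ and $a_q$ copies of each $q$. This gives
\[
\theta_i=\frac{r_i}{M_i},\qquad\sigma_i\le\Lambda^{3B}+\Lambda^{4B+1}\le\Lambda^{4B+2}.
\]

Condition (a) of Lemma \ref{protocol} holds because $\prod_{i:e\in P_i}r_i=d_e$ on tight edges. Condition (b) holds if $K\ge\Lambda^{\kappa(4B+2)}$. The paths $P_i$ are distinct, so $\kappa$ is at most the number $\nu$ of paths in $G$. It suffices to take $c=\nu|E|(4B+2)$.
\end{proof}

\section{Operational meaning and limits of the theorem}\label{operational}

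We first translate the theorems into statements about communication and about tensor networks.

\begin{Cor}\label{consequences}
Let $\mathcal M$ be either a network $n\cN$ as in Theorem \ref{ancilla} or a network as in Theorem \ref{gap}, and let $N=QMC(\mathcal M)$. Then one use of $\mathcal M$ transmits an unknown state of dimension $N$ from $s$ to $t$ exactly and with certainty, and $\widetilde{QMF}(\mathcal M)=N$. If no edge joins $s$ to $t$, the tensors can be chosen so that $\beta$ has $N$ equal nonzero singular values.
\end{Cor}

\begin{proof}
The first two claims follow from teleportation and Theorem \ref{known}. For the last, fix all measurement outcomes in the protocol of Lemma \ref{protocol}, and omit the final local conversion. Each relay has then applied a linear functional to its halves of the edge states, which defines its tensor. The source and the sink have acted on each of their edges $e$ separately, by some operator $K_e$. In the polar decomposition of $K_e$, the positive factor can be absorbed into the tensor at the other end of $e$. The remaining factor is isometric on the range of the positive one, so it does not change the Schmidt coefficients.
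\end{proof}

In particular, the statement about ranks recorded as Conjecture 11 in \cite{CJYZ} follows from Theorem \ref{ancilla}. Theorem \ref{gap} shows that much smaller ancillas suffice if they are attached only to the slack edges.

\begin{Cor}
Let $\cN$ be any network, let $N=QMC(\cN)$, and let $c$ be the constant of Theorem \ref{gap} for its graph. Multiply the dimension of each slack edge $e$ by an arbitrary integer $n_e\ge(\log2N)^c$. The resulting network has $\Qone=QMC=N$.
\end{Cor}

\begin{proof}
The minimum cuts are unchanged, and every cut containing a slack edge now has value at least $N(\log2N)^c$.
\end{proof}

For the lower bounds we use the \emph{bridge} with parameters $(a,b,w)$. It has two relays $u$ and $v$. The edges $su$ and $vt$ have dimension $a$, the edges $sv$ and $ut$ have dimension $b$, and the edge $uv$ has dimension $w$. Its four cuts have values $ab$, $ab$, $wb^2$ and $wa^2$.

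\begin{lem}\label{bridge}
If $(w-1)b<a<wb$, then the bridge has $\Qone<QMC=ab$.
\end{lem}

\begin{proof}
The min-cut is $ab$ because $b<a<wb$. Suppose that a protocol produces $\ket{\Phi_{ab}}$. Refine it so that each outcome has a single Kraus operator. The global state is then always pure.

The reduced state of $s$ has rank at most $ab$. Its entropy does not increase on average, and it is at least $\log ab$ at the end. So this state is maximally mixed of rank $ab$ at every stage that has positive probability. Hence the operations of the other vertices do not change its support, and each Kraus operator of $s$ is a multiple of an isometry on that support. The same holds for $t$. Let the relays finally measure all their systems, and fix one complete sequence of outcomes. We obtain tensors for which, after rescaling,
\[
\beta=\sum_{j=1}^wA_j\otimes B_j,\qquad A_j:\mathbb C^a\to\mathbb C^b,\quad B_j:\mathbb C^b\to\mathbb C^a,
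\]
is unitary.

The map $x\mapsto\sum_jA_jx\otimes\ket j$ is therefore injective. Since $a+b>wb$, its image meets $\mathbb C^b\otimes\lambda$ nontrivially for every nonzero $\lambda\in\mathbb C^w$. So there are nonzero vectors $x$ and $y$ with $A_jx=\lambda_jy$ for all $j$. Then
\[
\beta(x\otimes z)=y\otimes\sum_j\lambda_jB_jz\qquad\text{for all }z\in\mathbb C^b .
\]
Thus $\sum_j\lambda_jB_j$ is a nonzero multiple of an isometry for every $\lambda\ne0$. By polarization, $B_j^\dagger B_l=\tau_{jl}I$ for a positive definite matrix $\tau$. So the map $\ket j\otimes z\mapsto B_jz$ from $\mathbb C^w\otimes\mathbb C^b$ to $\mathbb C^a$ is injective. This contradicts $a<wb$.
\end{proof}

For $(a,b)=(3,2)$, the value $\Qone=5$ is reported in \cite[Theorem 10]{CJYZ} for both $w=2$ and $w=3$, with the upper bound obtained by computer search. Lemma \ref{bridge} proves the upper bound for $w=2$. For $w=3$, however, unrestricted LOCC attains $6$. This is Lemma \ref{protocol} with $g=2$ on the four outer edges, $g_{uv}=1$, the single path $s,u,v,t$, the integer $M_1=2$ and the list $(1,2)$.

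This small case can also be checked directly. The unitary from $\mathbb C^3\otimes\mathbb C^2$ to $\mathbb C^2\otimes\mathbb C^3$ given by $\ket{x,y}\mapsto\ket{x,y}$ for $x\in\{0,1\}$ and $\ket{2,y}\mapsto\ket{y,2}$ is a sum of three product operators. So the relays can prepare its Choi state using the edge $uv$, and then teleport the two input registers to $s$ and the two output registers to $t$.

Finally, one family of bridges separates the three notions of quantum max-flow.

\begin{thm}\label{sharp}
For each integer $q\ge2$ there is a network $\cN_q$, on a fixed graph with four vertices, such that $D<8q^2$ and
\begin{enumerate}
\item $QMF(n\cN_q)=QMC(n\cN_q)$ if and only if $q\mid n$;
\item $\Qone(n\cN_q)<QMC(n\cN_q)$ for every $n<q$;
\item $\widetilde{QMF}(n\cN_q)=QMC(n\cN_q)$ for every $n\ge\sqrt q$.
\end{enumerate}
\end{thm}

\begin{proof}
Join $s$ to $u$ by two parallel edges of dimensions $2$ and $2q-1$, and join $v$ to $t$ in the same way. Give $sv$ and $ut$ dimension $2q$, and give $uv$ dimension $2$. Then $k=3$ and $D=4q(2q-1)$. After parallel edges are merged, $n\cN_q$ is the bridge with
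\[
a=2(2q-1)n^2,\qquad b=2qn,\qquad w=2n,\qquad\frac ab=w-\frac nq\ge n .
\]
Its min-cut is $ab$.

A feasible rational flow of value $ab$ saturates all edges at $s$ and at $t$, so $g_{uv}=a/b$. If $q\mid n$, this is an integer less than $w$, and the flow is feasible. Otherwise its denominator is at least $2$, and $H(a/b)\ge4a/b>w$. This proves item 1.

Item 2 is Lemma \ref{bridge}, since $w-1<a/b<w$ for $n<q$.

For item 3 we use \cite[Corollary 1.2]{GLS}, by which the bridge has maximal rank $ab$ whenever $1\le a/b\le\frac12(w+\sqrt{w^2-4})$. For $a\ge b$ this condition is equivalent to $a/b+b/a\le w$. It holds for $n\ge\sqrt q$, because then $b/a\le1/n\le n/q$.
\end{proof}

Item 1 shows that the flows of \cite{Yu} cannot give Theorem \ref{ancilla}. Item 2 shows that the threshold for $\cN_q$ exceeds $\sqrt{D/8}$, so the polynomial bound for fixed graphs is optimal up to its exponent. Items 2 and 3 show that for $\sqrt q\le n<q$ the rank attains the min-cut while no deterministic protocol does.

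\section{Conclusion}

Once the ancilla dimension passes a threshold that depends only on $D$, a single use of the network attains the min-cut exactly and with certainty. Without ancillas, the same holds when the cuts through slack edges exceed the min-cut by a polylogarithmic factor whose exponent depends on the graph. Two quantitative questions remain open. We do not know whether the threshold in Theorem \ref{ancilla} can be lowered to $D^{O(1)}$ uniformly over all graphs. We also do not know whether the polylogarithmic factor in Theorem \ref{gap} can be replaced by a constant depending only on the graph.

\end{document}
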